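# The Memory Needed to Combine All Piecewise Models on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a sequential regressor needs in order to compete with the best linear combination of the doubly exponentially many piecewise models on a binary tree. Let the tree have $N$ leaves, let $n$ be the data length, and count memory in words of $\log n$ bits. For every fixed $k\ge1$, regret $O((\log n)^k)$ requires and is attained with $\Theta(N\log^{(k)}N)$ words, where $\log^{(k)}$ is the $k$-fold iterated logarithm. With a small constant fraction of this memory, the regret is $\Omega((\log n)^{k+1})$, even for randomized algorithms and even against convex combinations. In particular, storing a constant number of words per node, as Vanli and Kozat do, cannot give any fixed power of $\log n$ at all depths. The matching algorithms need no statistical assumptions.

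## I. Introduction

A binary tree with $N=2^d$ leaves has roughly $1.5^N$ prunings. When each node carries a regressor, each pruning defines a piecewise model. Context tree weighting and its descendants [2]–[5] compete with the best *single* model. Under squared error, they have regret $O(N)$ and store $O(N)$ numbers.

Vanli and Kozat [1] compete with the best *linear combination* of the models. They show that gradient descent on all the model weights can be carried out with one stored weight per node. They state an $O(\ln n)$ regret bound under the hypothesis that each instantaneous squared error is strongly convex in the weights. That error has a Hessian of rank at most one, so the hypothesis fails as soon as there are two models. The forecaster of Vovk [6] and Azoury and Warmuth [7] has logarithmic regret without it. However, this forecaster stores a correlation matrix, which on a tree has order $N\log N$ nonzero entries. Second order updates on trees are also studied in [8]. It is therefore natural to ask whether some other algorithm has both the storage and the regret of [1].

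We show that none does, and we find the memory needed for each power of $\log n$.

| Regret | Words necessary and sufficient | Regret with a small fraction of this memory |
|---|---|---|
| $O(\log n)$ | $\Theta(N\log N)$ | $\Omega((\log n)^2)$ |
| $O((\log n)^2)$ | $\Theta(N\log\log N)$ | $\Omega((\log n)^3)$ |
| $O((\log n)^k)$ | $\Theta_k(N\log^{(k)}N)$ | $\Omega((\log n)^{k+1})$ |

Memory lower bounds are known for linear regression with dense inputs [9], [10] and for prediction with expert advice [11]. The work closest to ours concerns finding a point of a convex set in $\mathbb R^D$, to accuracy $\epsilon$, with a separation oracle. Blanchard, Zhang and Jaillet [12] recurse over blocks of variables. With $O(D^{1+\delta}\ln\frac1\epsilon)$ bits they use $(D\ln\frac1\epsilon)^{O(D^{1-\delta})}$ queries. Yu and Blanchard [14], building on [13], prove a lower bound of the same form with exponent $\tilde\Omega(D^{(1-\delta)/8})$.

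Our algorithm shares the block recursion of [12]. Our lower bound shares with [14] the use of nested phases of increasing accuracy, and the use of the chain rule to divide the memory among them. Those results do not apply here, because a regressor cannot choose its inputs, may predict with any function, and sees inputs supported on one path of the tree. In our setting the upper and lower exponents agree exactly. The lower bound also draws on pointer chasing [15]. Other borrowed devices are credited where they appear.

Section II describes the problem. Section III proves the lower bound, and Section IV constructs the matching algorithm. Section V concludes.

## II. Problem Description

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base two, and entropies are in nats. We write $\ell_k=\log^{(k)}N$, so that $\ell_1=d$ and $\ell_{k+1}=\log\ell_k$. Nodes are binary strings, $\lambda$ is the root, and $|p|$ is the depth of $p$.

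In round $t=1,\dots,n$, fixed hard separators send the regressor vector along one path from the root to a leaf. Each node $p$ on this path gives an output $\hat y_{t,p}\in[-1,1]$. The *combiner* sees the path and these outputs, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. As in the regret analysis of [1], the node outputs are arbitrary. Our concern is the cost of combining them.

### A. Linear Combinations on a Tree

A model returns the output of its unique leaf on the current path. Define $f_t\in\mathbb R^N$, with one coordinate for each inner node and an extra coordinate $\circ$, by

$$f_{t,\circ}=\hat y_{t,\lambda},\qquad f_{t,p}=\hat y_{t,p'}-\hat y_{t,p},$$

where $p'$ follows $p$ on the path. Set $f_{t,p}=0$ if $p$ is off the path.

The output of a model is $f_{t,\circ}$ plus the sum of $f_{t,p}$ over the nodes that it splits. Hence the combination with model weights $w$ predicts $c^Tf_t$. Here $c_\circ$ is the total weight, and $c_p$ is the weight of the models that split $p$. In particular, $\|c\|^2\le N\|w\|_1^2$.

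Conversely, suppose that $c_\circ=1$ and that the $c_p$ lie in $[0,1]$ and do not increase along any path. Then $c$ comes from a *convex* combination: draw $U$ uniformly from $[0,1]$ and split the nodes with $c_p>U$.

### B. Combiners with Bounded Memory

An *$M$-bit combiner* carries a state in $\{0,1\}^M$ between rounds. Its prediction and its next state are arbitrary measurable functions of $t$, the state, the data available in the current round, and an independent random seed. It knows $n$ and $d$. On a sequence fixed in advance, its regret is

$$R_n(w)=\mathbb E\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n(y_t-c^Tf_t)^2,$$

where the expectation is over the seed. Upper bounds must depend on the size of $w$. Already in dimension two, regret that is uniform over both inputs and weights grows linearly [20].

## III. A Lower Bound via Nested Pointers

**Theorem 1.** *Let $k\ge1$ and $\ell_k\ge400$, and suppose that*

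$$L=\left\lfloor\frac{\ln n}{6(k+1)\ln(4k+4)}\right\rfloor\ge d.$$

*For every $M$-bit combiner with $M\le N\ell_kL/1000$, there are a sequence of length $n$ and a convex weight vector $w$ such that*

$$R_n(w)\ge NL^{k+1}/50.$$

For fixed $k$ we have $L=\Theta(\log n)$, and the theorem applies once $n$ exceeds a fixed power of $N$. The hard sequences need no unusual node regressors. A regressor vector in $[-1,1]^{2d+1}$ can list the path and its outputs, with each separator and each node regressor reading one fixed coordinate.

### A. Proof of Theorem 1 and Construction of the Sequence

We cut the tree into $k+1$ layers. The comparator's coefficients in each layer depend on those above through random matrices with $L$ digits. No layer's matrices fit in memory. The combiner must therefore relearn all $L$ digits of a layer for every choice of digits in the layers above it.

**Step 1: Layers.** Divide the $d$ levels of inner nodes, from the top, into layers $0,\dots,k$ of heights $h_0,\dots,h_k$. Let $h_k=1$. If $k\ge2$, let

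$$h_1=\lfloor\tfrac14\log(d/2)\rfloor,\qquad h_l=\lfloor\tfrac14\log h_{l-1}\rfloor\quad(2\le l<k).$$

Layer $0$ takes the remaining levels, of which there are at least $d/2$. Induction, using $\ell_k\ge400$, gives

$$h_l\ge\ell_{l+1}/8\ge50\quad(l<k),\qquad h_{l-1}\ge16^{h_l}\quad(l\ge1).\tag{1}$$

A *cell* is a connected component of a layer. For $l\ge1$, the number $m_l$ of cells in layer $l$ satisfies

$$m_l=2^{h_{l-1}}m_{l-1}=N2^{-(h_l+\dots+h_k)}\ge N4^{-h_l}.\tag{2}$$

The $m_k=N/2$ cells of the last layer are single nodes. For a cell $C$ in layer $l$ and $i\le l$, let $C_i$ be its ancestor in layer $i$, with $C_l=C$. Put $h_{-1}=1$.

**Step 2: Tables and pointers.** For $l<k$, let $\mathcal A_l$ be the set of standard basis vectors of $\mathbb R^{h_l}$. Let $\mathcal A_k=\{-1,1\}$. For each cell $C$ in layer $l$ and each $j\in[L]$, draw an $h_l\times h_{l-1}$ *table* $Y_{C,j}$. All columns are independent and uniform on $\mathcal A_l$. Given indices $j_0,\dots,j_l$, the *pointer* of $C$ is

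$$\pi_C=Y_{C_l,j_l}\cdots Y_{C_0,j_0}\in\mathcal A_l.$$

Thus the pointer of the parent cell selects one column of $Y_{C,j_l}$. With $\gamma=1/(4k+4)$, define

$$A_C=\sum_{i=1}^L\gamma^{L+i}Y_{C,i}.$$

Let $A_C^{<j}$ and $A_C^{\ge j}$ be the parts of this sum with $i<j$ and with $i\ge j$. The columns of all these matrices have $\ell^1$ norm at most $\gamma^L/4$.

**Step 3: Masks and the comparator.** For $C$ in layer $l$ and $0\le i\le l$, draw an $h_l\times h_{i-1}$ *mask* $B_{C,i}$ with independent entries uniform on $[0,1)$. Starting from the identity matrix $T_{C,l}$, define

$$T_{C,i-1}=T_{C,i}A_{C_i}+B_{C,i},\qquad v_C=T_{C,-1}\in\mathbb R^{h_l},$$

$$G_{C,i}(j)=\big(T_{C,i}A_{C_i}^{<j}+B_{C,i}\big)\bmod1,$$

where the reduction is entrywise. By induction, the entries of every $T_{C,i}$ have modulus at most $2$.

Let $\mathcal E$ be the event that all mask entries lie in $[\gamma^L,1-\gamma^L]$. There are at most $Nd$ entries, so $\Pr(\mathcal E^c)\le2Nd\,8^{-d}\le1/100$. On $\mathcal E$, the reduction modulo one has no effect and $v_C\in[0,1]^{h_l}$.

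If $p$ lies on the $i$th level of its cell $C$, let $v_p$ be the $i$th coordinate of $v_C$. The comparator is

$$c_\circ=1,\qquad c_p=(d-1-|p|+v_p)/d.$$

On $\mathcal E$, it is a convex combination by Section II-A.

**Step 4: The sequence.** There is one *stage* for each $\mathbf j=(j_0,\dots,j_k)\in[L]^{k+1}$, in lexicographic order. Fix a stage. Define $r_{C_{-1}}=1$, and $r_C=A_C^{\ge j_l}r_{C_{l-1}}$ for $C$ in layer $l$. On $\mathcal E$,

$$T_{C,i-1}r_{C_{i-1}}=T_{C,i}r_{C_i}+G_{C,i}(j_i)r_{C_{i-1}}.$$

Summing over $i$ gives

$$r_C=v_C-\sum_{i=0}^lG_{C,i}(j_i)\,r_{C_{i-1}}.\tag{3}$$

For a node $p$ of the last layer, repeated substitution in (3) yields

$$r_p=a_\circ+\sum_{p'}a_{p'}v_{p'},$$

where $p'$ runs over $p$ and its ancestors. The coefficients are polynomials in the entries of the matrices $G_{C,i}(j_i)$. We define them by the same polynomials outside $\mathcal E$. Those entries lie in $[0,1)$, so the moduli of the coefficients sum to at most $(d+1)^{k+1}$.

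Put $\sigma=\frac12(d+1)^{-k-2}$. The *input for $p$* uses a path through $p$ and has

$$f_{p'}=\sigma d\,a_{p'},\qquad f_\circ=\sigma a_\circ-\sigma\sum_{p'}(d-1-|p'|)a_{p'}.$$

The node outputs are partial sums of these numbers, so they lie in $[-1,1]$. On $\mathcal E$ we have $c^Tf=\sigma r_p$.

Let $\epsilon=\epsilon_{\mathbf j}=\sigma\prod_l\gamma^{L+j_l}$. Expanding $\sigma r_p$ into products of tables gives the leading term $\epsilon\pi_p$, and every such product is $\pm1$. Hence, on $\mathcal E$,

$$|c^Tf-\epsilon\pi_p|\le\epsilon\big((1-\gamma)^{-k-1}-1\big)\le\epsilon/3.\tag{4}$$

The stage visits the nodes $p$ of the last layer in a fixed order. It repeats the input for $p$ in $1/(8\epsilon^2)$ rounds, which is an integer. The labels are $\pm1$ with mean $\epsilon\pi_p$, each generated from fresh noise. Since $L\ge d$, all stages together take at most

$$\tfrac N4L^{k+1}(d+1)^{2k+4}\gamma^{-4L(k+1)}\le\gamma^{-6L(k+1)}\le n$$

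rounds. In the remaining rounds all node outputs and labels are zero, which cannot lower the regret.

**Step 5: An entropy inequality.** The next lemma shows that nearly uniform pointers select nearly uniform entries from a table that has mostly been forgotten.

**Lemma 1.** *Let $Y=(Y_{C,i})_{C\in[m],\,i\in[h]}$ have independent entries, each uniform on a set of size $e^b>1$. Let $V$ and $\pi\in[h]^m$ be jointly distributed with $Y$. Put $Y_\pi=(Y_{C,\pi_C})_C$ and $\Delta=m\ln h-H(\pi\mid V,Y)$. Then*

$$mb-H(Y_\pi\mid V,\pi)\le\frac{2I(Y;V)}h+b\Delta+m(2+\ln h).$$

*Proof.* Order the entries. Let $q_{C,i}$ be the conditional probability of the realized entry, given $V$ and the earlier entries. Put $X_{C,i}=b+\ln q_{C,i}\le b$. Then $\sum\mathbb EX_{C,i}=I(Y;V)$. Also $\mathbb Ee^{-X_{C,i}}\le1$, so $\mathbb EX_{C,i}^+\le\mathbb EX_{C,i}+1$.

For fixed $(V,\pi,Y_\pi)$, the product of the $q_{C,i}$ over the unselected entries is a probability distribution on those entries. Gibbs' inequality gives

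$$H(Y\mid V,\pi,Y_\pi)\le\mathbb E\sum_C\sum_{i\ne\pi_C}(b-X_{C,i}).$$

On the other hand,

$$\sum_{C,i}\mathbb E(b-X_{C,i})=H(Y\mid V)\le m\ln h+H(Y_\pi\mid V,\pi)+H(Y\mid V,\pi,Y_\pi).$$

The quantity to be bounded is therefore at most $m\ln h+\sum_C\mathbb EX_{C,\pi_C}$.

Let $\nu$ be a distribution on $[h]$, let $u$ be the uniform distribution, and let $g:[h]\to[0,1]$. The variational formula for relative entropy gives

$$\mathbb E_\nu g\le D(\nu\|u)+\ln\mathbb E_ue^g\le D(\nu\|u)+2\mathbb E_ug.$$

Apply this conditionally on $(V,Y)$ with $g(i)=X_{C,i}^+/b$, and sum over $C$. By subadditivity of entropy, the expected divergences sum to at most $\Delta$. Thus $\sum_C\mathbb EX_{C,\pi_C}\le b\Delta+2I(Y;V)/h+2m$. ∎

**Step 6: The pointers remain unpredictable.** Fix the combiner's seed. The *phase* $(j_0,\dots,j_l)$ consists of the stages with that prefix. For such a phase, we use the following notation.

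- $S_l$ is the state at its start.
- $\pi^l$ lists the pointers of layer $l$.
- $\mathcal G_l$ lists all $G_{C,i}(j_i)$ with $i\le l$.
- $\Theta_l$ lists all tables of layers $l+1,\dots,k$ and all masks $B_{C,i}$ with $i>l$.

Define

$$\Delta_l=m_l\ln|\mathcal A_l|-H(\pi^l\mid S_l,\mathcal G_l,\Theta_l),$$

and let $\delta_l$ be the average of $\Delta_l/m_l$ over these phases. We use two properties of the construction.

(a) $G_{C,i}(j)$ is determined by $\Theta_i$, the masks $B_{\cdot,i}$, and the tables of layer $i$ with index less than $j$.

(b) $\mathcal G_{l-1}$ is independent of $\Theta_{l-1}$. Indeed, condition on all tables and on the masks with second index greater than $i$. The matrices $G_{\cdot,i}(j_i)$ are then jointly uniform. Apply this for $i=l-1,\dots,0$.

By (a), nothing in $(S_0,\mathcal G_0,\Theta_0)$ depends on the top table with index $j_0$. That table is $\pi^0$, so $\delta_0=0$.

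Now let $l\ge1$ and fix a phase $(j_0,\dots,j_{l-1})$. Let $Y_j$ list the tables of layer $l$ with index $j$, and put

$$V_j=(S_{l-1},\mathcal G_{l-1},\Theta_l,B_{\cdot,l},Y_1,\dots,Y_{j-1}).$$

By (b) and the chain rule,

$$\sum_{j=1}^LI(Y_j;V_j)=I(Y_1,\dots,Y_L;S_{l-1}\mid\mathcal G_{l-1},\Theta_l,B_{\cdot,l})\le M.\tag{5}$$

The pair $(V_j,Y_j)$ is a function of $(S_{l-1},\mathcal G_{l-1},\Theta_{l-1})$. Hence

$$m_{l-1}\ln h_{l-1}-H(\pi^{l-1}\mid V_j,Y_j)\le\Delta_{l-1}.\tag{6}$$

Consider the subphase $j_l=j$. By (a), the pair $(V_j,\pi^{l-1})$ determines $\mathcal G_l$. It also determines all inputs and label means in the earlier subphases. Together with their label noise, it therefore determines $S_l$. That noise is independent of the tables, the masks and $S_{l-1}$, so

$$H(\pi^l\mid S_l,\mathcal G_l,\Theta_l)\ge H(\pi^l\mid V_j,\pi^{l-1}).\tag{7}$$

Apply Lemma 1 with $m=m_{l-1}$ and $h=h_{l-1}$. Entry $(C,i)$ consists of the $i$th columns of the tables in $Y_j$ that belong to the children of $C$. Then $b=2^h\ln|\mathcal A_l|$, and the entries selected by $\pi^{l-1}$ form $\pi^l$. Averaging and using (5)–(7), we obtain

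$$\delta_l\le\frac{2M}{Lm_lh_{l-1}}+\delta_{l-1}\ln|\mathcal A_l|+\frac{2+\ln h_{l-1}}{2^{h_{l-1}}}.$$

The last term is at most $1/h_{l-1}$. Suppose that $1\le l<k$ and $\delta_{l-1}\le1/h_{l-1}$. Then (1) and (2) give

$$\delta_l\le h_l4^{-h_l}+(1+\ln h_l)16^{-h_l}\le1/h_l.$$

For the last layer, it follows that

$$\delta_k\le\frac{32}{1000}+\frac{1+\ln2}{50}<\frac18.\tag{8}$$

**Step 7: The regret.** Fix a stage, and let $W$ consist of $S_k$, $\mathcal G_k$ and all labels of the stage. Every prediction in the stage is a function of $W$.

A random sign with mean $x$ has entropy between $\ln2-x^2$ and $\ln2-x^2/2$. Given $(S_k,\mathcal G_k)$, the labels therefore carry at most $m_k/8$ nats about $\pi^k$. Put $\mu_p=\mathbb E[\pi_p\mid W]$. Subadditivity gives

$$\sum_p\mathbb E\mu_p^2\le2\sum_p\big(\ln2-H(\pi_p\mid W)\big)\le2\Delta_k+m_k/4.$$

By (8), the average of $\mathbb E\mu_p^2$ over all nodes $p$ and all stages is at most $1/2$.

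Take a round with the input for $p$. Clipping $\hat y_t$ to $[-\epsilon,\epsilon]$ does not increase its distance from $\epsilon\pi_p$, and it makes the squared distance at most $4\epsilon^2$. Hence

$$\mathbb E\big[1_{\mathcal E}(\hat y_t-\epsilon\pi_p)^2\big]\ge\epsilon^2(1-\mathbb E\mu_p^2-0.04).$$

Given the tables, the masks and the past, $y_t$ has mean $\epsilon\pi_p$. So (4) gives

$$\mathbb E\Big[1_{\mathcal E}\big((y_t-\hat y_t)^2-(y_t-c^Tf_t)^2\big)\Big]\ge\epsilon^2(0.84-\mathbb E\mu_p^2).$$

The sum over all rounds is at least $\frac N2L^{k+1}\cdot\frac{0.34}8\ge NL^{k+1}/50$. This holds for every seed. After averaging over the seed, some realization of the data in $\mathcal E$ has at least this expected regret. ∎

## IV. A Matching Algorithm via Nested Filters

**Theorem 2.** *For every $k\ge1$ there is a constant $C_k$ with the following property. If $\ell_k\ge3$ and $n\ge2$, there is a combiner with at most $C_kN\ell_k\log n$ bits such that, for every sequence and every $w$,*

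$$R_n(w)\le N^{C_k}(\log n)^k+N\|w\|_1^2.$$

The regret bound for $k=1$ is classical [6], [7], and the new cases are $k\ge2$. Together, the two theorems give the table of Section I.

**Corollary.** *Fix $k$ and $d$ with $\ell_k\ge400$, and let $n\to\infty$. The least number of $\log n$-bit words that permits regret $O((\log n)^k)$ against all convex combinations is $\Theta_k(N\log^{(k)}N)$. The same is true for regret $o((\log n)^{k+1})$, and for the comparators $\|w\|_1\le B$ with any fixed $B\ge1$.*

Suppose instead that the memory is $O(N)$ words. For large $n$, Theorem 1 applies whenever $\ell_k$ exceeds a suitable multiple of $k\ln(k+1)$. The exponent of $\log n$ in the regret is then at least $(1-o(1))\log^*N$, where $\log^*N$ is the least $k$ with $\ell_k\le1$.

### A. Proof of Theorem 2 and Construction of Algorithm 1

We store correlations only within each of $k$ layers. A layer changes its weights $O(\log n)$ times per run, and each change restarts the layers below it. Updating so rarely causes extra loss. We recover that loss by regressing on one random direction.

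The symbols introduced in Section III are now free for reuse. We may assume that $n\ge N^{C'_k}$ for a large constant $C'_k$, since otherwise predicting zero suffices.

**Step 1: The filters.** Put $d_l=\lceil\ell_l\rceil$ for $1\le l\le k$, and $d_{k+1}=0$. Layer $l$ contains the depths from $d-d_l$ to $d-d_{l+1}-1$. Cells are again the components of layers, and the coordinate $\circ$ joins the top cell. A cell of height $h$ has $K=2^h$ *branches* hanging below it, and it has $D\le K$ coordinates. On any one branch, at most $h+1$ of these coordinates can be nonzero.

Divide each round into $Q$ *ticks*, during which the data stay constant. A *signal* is a function of the tick, and $\int$ denotes a sum over ticks with weight $1/Q$.

Each cell runs a *filter*, which is a causal linear map on signals. The map depends only on the vectors $f_t$, the paths, and the filter's own random draws. A filter sees only the ticks whose path enters its cell. Below layer $k$, the filter is the identity. In Algorithm 1, $x\in\mathbb R^D$ denotes the coordinates of $f$ in the cell, and $\int_i$ is the integral over the ticks of the current epoch that enter branch $i$.

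> **Algorithm 1: The filter of a cell**
>
> Set $A=I/n$, and set $a_s=0\in\mathbb R^D$ for each input signal $s$. Repeat the following *epoch*.
>
> 1. Start new, independent filters in all branches, and call their joint map $\Lambda$. Draw standard Gaussian $Z\in\mathbb R^{D\times5}$ and $g\in\mathbb R^D$, uniform $\xi,\xi'\in[\frac12,1]$, and a uniform branch $J$.
> 2. For each input $s$, output $\Lambda(s-x^TA^{-1}a_s)$.
> 3. Let $\phi=A^{-1/2}\Lambda x$. Compute only $Z^T\phi$ and $g^T\phi$, by feeding the six signals $Z^TA^{-1/2}x$ and $g^TA^{-1/2}x$ to $\Lambda$.
> 4. On branch $J$ alone, also compute $\Lambda x$ and each $\Lambda s$, and accumulate the integrals in line 6.
> 5. End the epoch after the first tick at which $\int\|Z^T\phi\|^2\ge\xi\theta$.
> 6. Let $\chi=1$ if $\int_J\|\phi\|^2\le\xi'\alpha$, and let $\chi=0$ otherwise. Update
> $$A\leftarrow(1-\varepsilon)A+\chi K\!\int_J(\Lambda x)(\Lambda x)^T,\qquad a_s\leftarrow(1-\varepsilon)a_s+\chi K\!\int_J(\Lambda x)(\Lambda s).$$
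>
> After $m=\lceil\varepsilon^{-1}\ln n\rceil$ completed epochs, the filter *fails* and outputs zero from then on.

Regressing residuals on residuals goes back to [16]. Line 5 uses a norm sketch in the spirit of [17]. We will count epochs by the growth of a determinant, as in [18].

To choose the parameters, we first need crude bounds. For $\varepsilon\le1/2$ we always have $A\succeq(1-\varepsilon)^mI/n\succeq n^{-4}I$. Suppose that $\Lambda$ increases the supremum of a signal by a factor of at most $\omega\ge1$. Then the filter does so by a factor of at most $n^{O(1)}\omega^3$. By induction, there is an integer $c_0$, depending only on $k$, such that these factors, $\|A\|$ and $\|\phi\|^2$ are at most $n^{c_0}$. Set $Q=n^{c_0+1}$ and

$$P=320(c_0+4)N^2,\quad\kappa_l=\frac{2^{-l}}{3kP},\quad\alpha=\frac{\kappa_k}{4N},\quad\theta=\frac{\alpha\kappa_k}{32P},\quad\varepsilon=\frac\theta P.$$

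Then $m=O_k(N^9\ln n)$, and one tick adds at most $1/n\le\theta/100$ to $\int\|\phi\|^2$. Each layer has at most $Nm^k$ epochs in total, and $kNm^k\le n$.

**Step 2: The epochs.**

**Lemma 2.** *Condition on the past at the start of an epoch. Let $\rho=\int\|\phi\|^2$ over the epoch, run to its own end or to time $n$, ignoring restarts from above. Then*

$$\mathbb E\rho\le3\theta,\qquad\mathbb E\big[\rho\,1\{\rho>\alpha/2\}\big]\le8\theta^2/\alpha.$$

*Moreover, each filter fails with probability at most $n^{-2}$.*

*Proof.* Let the branch filters run to time $n$. The resulting signal $\phi$ is independent of $Z$, and we condition on it.

Let $z\ge\theta$, and let $B=\int\phi\phi^T$ up to the first tick at which its trace reaches $z/2$. If $\rho\ge z$, the epoch continues past this tick, so $\operatorname{tr}(Z^TBZ)<\theta$. The ratio $\operatorname{tr}(Z^TBZ)/\operatorname{tr}B$ is a convex combination of $\chi_5^2$ variables, and $\mathbb E(\chi_5^2)^{-2}=1/3$. The inequalities of Jensen and Markov give

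$$\Pr(\rho\ge z)\le2\theta^2/z^2.$$

Integrating this tail gives both moment bounds.

Suppose the epoch is completed with $\rho<\theta/40$. Then $\int\|Z^T\phi\|^2\ge\theta/2$ at the last tick at which $\int\|\phi\|^2<\theta/40$. By Markov's inequality, this has probability at most $1/4$. Also $\Pr(\rho>\alpha/2)\le1/4$.

Call an epoch *productive* if it is never completed, or if $\theta/40\le\rho\le\alpha/2$ and $K\int_J\|\phi\|^2\ge\rho$. Each epoch is productive with conditional probability at least $1/(2N)$. By Chernoff's bound, at least $m/(4N)$ of the $m$ epochs are productive, except with probability $e^{-m/(16N)}\le n^{-2}$.

A completed epoch changes $\ln\det A$ by at least

$$D\ln(1-\varepsilon)+\ln\Big(1+\chi K\int_J\|\phi\|^2\Big).$$

This is at least $-2\varepsilon N$, and at least $\theta/80-2\varepsilon N$ if the epoch is productive. Completing $m$ epochs with $m/(4N)$ productive ones would raise $\ln\det A$ by at least

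$$m\Big(\frac\theta{320N}-2\varepsilon N\Big)\ge(c_0+2)N\ln n.$$

This is impossible, since $A$ starts at $I/n$ and $\|A\|\le n^{c_0}$. ∎

**Step 3: The cost of updating rarely.** A *block* $\beta$ consists of the ticks of one epoch that enter one branch. For a signal $e$, put

$$\Phi_\beta(e)=\frac{\|\int_\beta\phi e\|^2}{\theta+\int_\beta\|\phi\|^2}\le\int_\beta e^2.$$

Let $\Phi(e)$ be the sum over all blocks of a filter and of its descendants. Blocks in one layer are disjoint, so

$$\Phi(e)\le k\int e^2,\qquad\Phi(e+e')\le2\Phi(e)+2\Phi(e').\tag{9}$$

The draws $J,\xi'$ do not affect a filter's map until the epoch ends, and $g$ never affects it. We therefore regard $Z,\xi$ as revealed at the first tick of the epoch, and $J,\xi'$ as revealed after its last tick. A stopping rule is *admissible* if it decides whether to include each tick from the draws revealed earlier, including those of descendants, and from independent outside randomness.

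**Lemma 3.** *Start a filter in layer $l$. Fix a signal $s$ and a vector $c$ supported on its cell and the cells below. Let $e$ be the output for $s$. If all integrals and blocks are cut by an admissible stopping rule, then*

$$\mathbb E\int e^2\le\mathbb E\int(s-c^Tf)^2+\kappa_l\,\mathbb E\Phi(e)+m^{k-l}\|c\|^2/n.$$

*Proof.* We use downward induction on $l$. For $l=k+1$, the filter is the identity and $c=0$.

Write $c=(u^*,c')$, where $u^*$ is the part in the cell. Put $u=A^{-1}a_s$ and $\delta=A^{1/2}(u^*-u)$. Consider one epoch and condition on its past. If the stopping rule cuts it short, perform line 6 at the cut for the purpose of the analysis. Cutting can only decrease $\rho$, so the moment bounds of Lemma 2 remain valid.

The branch filters are stopped at the cut or at the end of the epoch, which is admissible for each of them. Apply the induction hypothesis to the fixed signal $s-x^Tu^*$. By linearity, its image under $\Lambda$ is $e-\phi^T\delta$. Let $\Phi'$ sum over the descendants' blocks in this epoch. By (9),

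$$\kappa_{l+1}\Phi'(e-\phi^T\delta)\le\kappa_l\Phi'(e)+2k\kappa_{l+1}\rho\|\delta\|^2.$$

Since $6k\kappa_{l+1}\theta\le\varepsilon/2$, we obtain

$$\mathbb E\int(e-\phi^T\delta)^2\le\mathbb E\int(s-c^Tf)^2+\kappa_l\mathbb E\Phi'(e)+\frac\varepsilon2\|\delta\|^2+\frac{m^{k-l-1}\|c'\|^2}n.\tag{10}$$

For branch $i$, define

$$b_i=\int_i\phi e,\quad B_i=\int_i\phi\phi^T,\quad\rho_i=\operatorname{tr}B_i,\quad\chi_i=1\{\rho_i\le\xi'\alpha\}.$$

Put $q_i=2b_i^T\delta-\delta^TB_i\delta$. Then

$$\int e^2=\int(e-\phi^T\delta)^2+\sum_iq_i.\tag{11}$$

We treat the branches with $\chi_i=1$ and those with $\chi_i=0$ separately.

Let $W=(1-\varepsilon)I+\chi_JKB_J$, and mark updated quantities with $+$. Line 6 gives

$$A^+=A^{1/2}WA^{1/2},\qquad A^{1/2}(u^+-u)=\chi_JKW^{-1}b_J.$$

Consequently,

$$\|\delta^+\|^2=(1-\varepsilon)\|\delta\|^2-\chi_JKq_J+\chi_JK^2b_J^TW^{-1}b_J.$$

We have $W^{-1}\preceq2I$. If $\chi_i=1$, then $\theta+\rho_i\le2\alpha\le\kappa_l/(2K)$, so $2K\|b_i\|^2\le\kappa_l\Phi_i(e)$. The branch $J$ is independent of the data of the cut epoch. Averaging over it gives

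$$\mathbb E_J\|\delta^+\|^2+\sum_{\chi_i=1}q_i\le(1-\varepsilon)\|\delta\|^2+\kappa_l\sum_{\chi_i=1}\Phi_i(e).\tag{12}$$

If $\chi_i=0$, then $\rho_i>\alpha/2\ge\theta$, and

$$q_i\le2b_i^T\delta\le\kappa_l\Phi_i(e)+2\rho_i\|\delta\|^2/\kappa_l.$$

By Lemma 2, the coefficients of $\|\delta\|^2$ on these branches have expected sum at most $16\theta^2/(\alpha\kappa_l)\le\varepsilon/2$. Combining this with (10)–(12) yields, for the epoch,

$$\mathbb E\Big[\int e^2+\|\delta^+\|^2\Big]\le\|\delta\|^2+\mathbb E\int(s-c^Tf)^2+\kappa_l\mathbb E\Phi(e)+\frac{m^{k-l-1}\|c'\|^2}n.$$

Sum over the at most $m$ epochs. Initially $\|\delta\|^2=\|u^*\|^2/n$, and after a failure $e=0$. This proves the claim. ∎

**Step 4: The prediction.** We now cancel the term $\Phi$. We use the fact, familiar from random search [19], that a random direction captures a fixed fraction of the available descent.

Feed $y$ to the top filter, and call its output $e$. A round is *regular* if no epoch ends during it. At most $kNm^k$ rounds are irregular, and in those we predict zero. In a regular round with no failure, unfolding line 2 gives $e_t=y_t-\tilde y_t$, where $\tilde y_t$ is known before $y_t$.

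At the start, choose one of the $k$ layers uniformly at random. In each block $\beta$ of that layer, let $\psi=g^T\phi$. In a regular round, predict $\tilde y_t+\nu_t\psi_t$ clipped to $[-1,1]$, where

$$\nu_t=\frac1{V_t}\sum_{\tau<t}\psi_\tau e_\tau,\qquad V_t=\theta+\sum_{\tau<t}\psi_\tau^2.$$

The sums run over the regular rounds of the block.

Put $z_t=V_t/(V_t+\psi_t^2)$. The loss in round $t$ is at most

$$\min\{4,(e_t-\nu_t\psi_t)^2\}\le z_t(e_t-\nu_t\psi_t)^2+4\psi_t^2/\theta.$$

As in the usual analysis of ridge regression [7], completing the square shows that $z_t(e_t-\nu_t\psi_t)^2$ is the increment of $\min_\nu[\theta\nu^2+\sum_\tau(e_\tau-\nu\psi_\tau)^2]$. Including the other ticks of the block can only increase this minimum. With $b=\int_\beta\phi e$ and $B=\int_\beta\phi\phi^T$, the regular rounds of $\beta$ therefore cost at most

$$\int_\beta e^2-\frac{(g^Tb)^2}{\theta+g^TBg}+\frac{4g^TBg}\theta.\tag{13}$$

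This expression is nonnegative whether or not a failure occurs.

The vector $g$ is independent of $(b,B)$. The Cauchy–Schwarz inequality and the Gaussian fourth moments give

$$\mathbb E_g\frac{(g^Tb)^2}{\theta+g^TBg}\ge\frac{\|b\|^4}{\|b\|^2(\theta+\operatorname{tr}B)+2b^TBb}\ge\frac13\Phi_\beta(e).$$

By Lemma 2, the last terms of (13) contribute at most $12$ per epoch in expectation. Some filter fails with probability at most $1/n$, and the total loss never exceeds $4n$. Averaging over the chosen layer, we get

$$\mathbb E\sum_t(y_t-\hat y_t)^2\le\mathbb E\int e^2-\frac{\mathbb E\Phi(e)}{3k}+O(kNm^k).$$

Since $\kappa_1\le1/(3k)$ and $m^{k-1}\le n$, Lemma 3 gives

$$R_n(w)\le\|c\|^2+O(kNm^k).\tag{14}$$

This is the required bound in exact arithmetic.

**Step 5: The number of registers.** Each cell has at most one live filter at a time. Its matrix $A$ is supported on pairs of coordinates that lie on a common path, so it has $O(Kh)$ nonzero entries. A filter with $S$ inputs thus needs $O(K(h+S))$ registers, including its draws, accumulators and ridge sums.

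Such a filter sends $S+6$ signals to every branch, and at most $S+h+1$ more to branch $J$. Since $h+1\le K$, the average number of inputs per filter satisfies $\bar S_{l+1}\le2\bar S_l+7$. It is therefore $O(2^k)$ in every layer.

The values of $K$ in layer $l$ sum to $N2^{-d_{l+1}}$, and $2^{d_{l+1}}\ge d_l$ for $l<k$. The total number of registers is

$$O\Big(\sum_{l=1}^kN2^{-d_{l+1}}(d_l+2^k)\Big)=O_k(N\ell_k).$$

**Step 6: The word length.** Round every register to a multiple of $n^{-C}$, and compare the rounded and exact runs with the same draws. Except with probability $1/n$, all Gaussian draws have modulus at most $n$. Every exact signal and register is then bounded by $n^{O_k(1)}$.

Call a quantity *accurate* if its error is at most $n^{O_k(1)-C}$, where the implied constant does not depend on $C$. We claim that, as long as the comparisons in lines 5 and 6 agree in the two runs, a filter maps accurate inputs to accurate outputs. We use downward induction on the layer.

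1. On branch $J$, the signals $\Lambda x$ and $\Lambda s$ are accurate by the induction hypothesis. They do not involve the cell's own $A$ or $a_s$.
2. The registers $A$ and $a_s$ are discounted sums of at most $nQ$ products of these signals, so they are accurate.
3. Since $A\succeq n^{-4}I$, the matrices $A^{-1}$ and $A^{-1/2}$ are accurate.
4. The inputs to $\Lambda$ in lines 2 and 3 are therefore accurate. A second use of the induction hypothesis proves the claim.

The compared statistics are then accurate. So are the predictions, because $V_t\ge\theta$.

There are $n^{O_k(1)}$ possible comparisons. In each one, the threshold is uniform on an interval of length at least $\theta/2$, and it is independent of the exact statistic. Hence the two runs disagree on some comparison with probability at most $n^{O_k(1)-C}$.

For $C$ large in terms of $k$, rounding therefore adds only $O(1)$ to (14). Let the registers saturate at twice the bound above, so that each one always fits in $O_k(\log n)$ bits. Together with Step 5, this proves Theorem 2. ∎

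## V. Concluding Remarks

Competing with the best single model on a tree takes a constant number of words per node. Competing with the best combination, even a convex one, takes $\Theta_k(\log^{(k)}N)$ words per node for regret $O((\log n)^k)$. Below that threshold, the exponent rises by a full unit.

The memory thresholds are tight up to factors that depend on $k$, and the powers of $\log n$ are exact. The factor in front of those powers is not determined: it is of order $N$ in the lower bound and polynomial in $N$ in the upper bound. We have not optimized the numerical constants or the running time. Our algorithm is randomized and assumes that the sequence is fixed in advance. Whether deterministic combiners attain the same thresholds for $k\ge2$ remains open.
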